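\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{A short proof of selection consistency for the mode varying coefficient model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a varying coefficient model, the effect of a covariate may be varying, constant or zero. Ma, Du and Wang proposed a two-step SCAD-penalized mode regression to tell these cases apart, and stated that it does so consistently. We give a short, self-contained proof of this theorem and of the accompanying convergence rate, making explicit the conditions on the errors and splines that were left unstated. The probabilistic part is one elementary variance bound. The rest consists of two comparisons: comparing the estimator with a spline approximation of the truth gives the rate, and comparing it with its own projection on the true model gives the selection result in both steps. The proof also shows that the estimator equals the oracle estimator with probability tending to one.
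\end{abstract}

\begin{quote}
\noindent
{\sl Keywords}: B-spline, exact penalty, mode regression, SCAD, selection consistency.

\noindent
{\sl MSC2010 subject classifications}: Primary 62J07; secondary 62G08.
\end{quote}

\section{Introduction}

Let $(Y_i,\bX_i,U_i)$, $i=1,\ldots,n$, be independent and identically distributed observations from the varying coefficient model (VCM) \cite{HT}
\begin{equation}
Y_i=\bX_i^{\top}\alpha(U_i)+\epsilon_i .
\end{equation}
Here $U_i\in[0,1]$, the vector $\bX_i\in\mathbb{R}^{p+1}$ has first entry $1$, the dimension $p$ is fixed, and $\alpha=(\alpha_0,\ldots,\alpha_p)^{\top}$ is a vector of unknown functions. One wants to decide which $\alpha_j$ vary, which are nonzero constants and which vanish. Tang, Wang, Zhu and Song \cite{Tang} gave a two-step procedure for this problem in mean and quantile regression. Ma, Du and Wang \cite{MDW} adapted it to mode regression \cite{YLL} with the SCAD penalty \cite{FL}. Their Theorem 1 asserts that the constant and zero coefficients are found with probability tending to one, and their Theorem 2 gives the convergence rate.

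Such results are usually proved in one of two ways. The first goes back to Fan and Li \cite{FL}. The criterion is expanded on a shrinking sphere to obtain a rate for the coefficient vector, and the score is then expanded to find the signs of the partial derivatives. Zhao, Zhang, Liu and Lv \cite{Zhao} did this for mode regression. The proof in \cite{MDW} quotes the first half from them, and carries out the second half once for each step. The second way constructs the oracle estimator and verifies optimality conditions for it. Loh \cite{Loh} did this for nonconvex robust losses in linear models, by a primal--dual witness construction, when the curvature of the loss dominates the concavity of the penalty.

In the proof given here, selection consistency is the single chain of inequalities (\ref{key}). If a minimizer lies at distance $D$ from the true model, projecting it on that model raises the loss by $O_p(r_n)D$, where $r_n$ is the convergence rate. It lowers the penalty by at least a constant times $\lambda D$, where $\lambda\gg r_n$ is the tuning parameter. Hence $D=0$. The argument needs no sphere argument, third-order remainder, optimality conditions, or eigenvalue theorem for B-spline Gram matrices. It also needs no rate for the spline coefficients, which would depend on how the basis is scaled. The only result quoted in proving the two theorems is the classical error bound for spline approximation.

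The ingredients have precedents. Comparing an estimator with a copy whose irrelevant parts are deleted is a device used for VCM by Wang, Li and Huang \cite{WLH} and in \cite{Tang}. Cheng, Honda, Li and Peng \cite{Cheng} studied the same selection problem for least squares, using norms of functions and splitting each coefficient orthogonally into its mean and a remainder. Working in a fixed region where a nonconvex loss is strongly convex follows \cite{Loh}. The inequality (\ref{key}) is a form of the exact penalty principle of Clarke \cite[Proposition 2.4.3]{Clarke}. Our contribution is to combine these ideas so that the usual expansions become unnecessary.

Section 2 describes the estimator and states the conditions and theorems. Section 3 concludes, and the Appendix gives the proofs.

\section{Main Results}

We write $|\cdot|$ for the Euclidean norm. For a scalar or vector function $g$ on $[0,1]$, put $\|g\|^2=\int_0^1|g(u)|^2du$ and $\|g\|_\infty=\max_j\sup_u|g_j(u)|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

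Consider the splines of degree $d$ with $k_n$ interior knots. They form a space of dimension $q=k_n+d+1$, in which we take a basis of the form $\bB=(1,\bar{\bB}^{\top})^{\top}$. Let $\cG$ be the space of vectors $g=(g_0,\ldots,g_p)^{\top}$ of such splines. We identify $g$ with its coefficient vector $\bga$ through
\begin{equation}
g_j(u)=\gamma_{j1}+\bar{\bB}(u)^{\top}\bga_{j*},\qquad j=0,\ldots,p,
\end{equation}
so that $g_j$ is constant exactly when $\bga_{j*}=\boldsymbol{0}$. The mode regression loss is
\begin{equation}
L(g)=-\frac1n\sum_{i=1}^nK_h\{Y_i-\bX_i^{\top}g(U_i)\},
\end{equation}
where $K_h$ is the $N(0,h^2)$ density. As in \cite{YLL,Zhao}, the bandwidth $h>0$ is a constant.

\subsection{The penalized estimation via SCAD penalty}

For a fixed $a>2$, the SCAD penalty is defined by $p_\lambda(0)=0$ and
\begin{equation}\label{scad}
p_\lambda'(x)=\min\{\lambda,\ (a\lambda-x)_+/(a-1)\},\qquad x>0 .
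\end{equation}
It equals $\lambda x$ on $[0,\lambda]$, is nondecreasing, and equals $(a+1)\lambda^2/2$ for $x\ge a\lambda$. With the criteria divided by $n$, the procedure of \cite{MDW} is as follows.

{\bf Step 1:} Minimize over $\cG$ the criterion
\begin{equation}
L(g)+\sum_{j=1}^pp_{\lambda_{1j}}(|\bga_{j*}|).
\end{equation}
Let $\hat J$ be the set of $j\ge1$ for which the $j$th component of the minimizer is constant.

{\bf Step 2:} Among the $g$ such that $g_j$ is constant for all $j\in\hat J$, minimize
\begin{equation}
L(g)+\sum_{j\in\hat J}p_{\lambda_{2j}}(|\gamma_{j1}|).
\end{equation}
The result is the estimator $\hat\alpha$.

In \cite{MDW} the two steps are iterated. We shall see that each has a unique minimizer near $\alpha$, so iterating changes nothing. The steps are motivated there by a single criterion containing the terms $p_{\lambda_{2j}}(|\gamma_{j1}|)I(\bga_{j*}=\boldsymbol{0})$. Both their proof and ours concern the two steps, and this is necessary. No local minimizer of the single criterion has a nonzero constant component with $j\ge1$, because an arbitrarily small change of $\bga_{j*}$ would remove a positive penalty.

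\subsection{Asymptotic Properties}

Suppose that $\alpha_1,\ldots,\alpha_v$ are nonconstant, $\alpha_{v+1},\ldots,\alpha_s$ are nonzero constants, and $\alpha_{s+1}=\cdots=\alpha_p=0$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest of all the $\lambda_{1j}$ and $\lambda_{2j}$, and put $r_n=n^{-t/(2t+1)}$. We use the following conditions.
\begin{enumerate}[(C1)]
\item $\alpha_0,\ldots,\alpha_v$ have $t$ continuous derivatives on $[0,1]$, with $t>2$.
\item The density of $U$ lies between two positive constants on $[0,1]$.
\item $E(|\bX|^4\mid U)\le C$ and $E(\bX\bX^{\top}\mid U)\succeq cI$.
\item $\lambda_{\max}\to0$ and $\lambda_{\min}/r_n\to\infty$.
\item $E\{K_h'(\epsilon)\mid\bX,U\}=0$ and $E\{-K_h''(\epsilon)\bX\bX^{\top}\mid U\}\succeq cI$.
\item $d+1\ge t$, the knot spacings lie between $c/q$ and $C/q$, and there is a constant $b\ge1$ such that $\|\bar{\bB}^{\top}z\|\le b|z|$ for all $z\in\mathbb{R}^{q-1}$.
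\end{enumerate}

Conditions (C1)--(C4) are those of \cite{MDW}, with uniform boundedness of the covariates relaxed to a moment bound. Conditions (C5) and (C6) spell out what is used there without being listed.

Some condition on the errors is unavoidable. Under (C1)--(C4) alone, a term $UX^{(p)}$ can be moved between the regression function and the error, so $\alpha$ is not identified. The usual assumption, made in the work \cite{Zhao} on which \cite{MDW} relies, is that $K_h'(\epsilon)$ has conditional mean zero and $K_h''(\epsilon)$ has negative conditional mean. By (C3), the second part of (C5) holds whenever $E\{K_h''(\epsilon)\mid\bX,U\}\le-c$.

In (C6), the degree and spacing requirements are the standard ones behind the spline approximation in \cite{MDW}. The last requirement follows from the bound $\|\int\bB\bB^{\top}\|=O(1)$ used in their proof. It holds when $\bar{\bB}$ consists of all but one of the ordinary B-splines, and also when $\bar{\bB}$ is orthonormal.

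The criteria are not convex, and the proofs in \cite{FL,MDW,Zhao} concern a local minimizer in a shrinking neighbourhood of the truth. We minimize in each step over the fixed neighbourhood
\begin{equation}
\cN=\{g\in\cG:\|g-\alpha\|_\infty\le\rho\},
\end{equation}
where $\rho>0$ is any sufficiently small constant. This set is convex and compact, and it is nonempty for large $n$, so minimizers exist.

\medskip
{\bf Theorem 1.} Assume (C1)--(C6) and $k_n\asymp n^{1/(2t+1)}$. The following hold with probability tending to one.
\begin{enumerate}[(1)]
\item $\hat\alpha_j$ is nonconstant for $1\le j\le v$, a nonzero constant for $v<j\le s$, and zero for $s<j\le p$.
\item Each step has exactly one minimizer over $\cN$, and it is a local minimizer of that step without the restriction to $\cN$. Moreover, $\hat\alpha$ is the oracle estimator: it minimizes $L$ among the members of $\cN$ with the structure in (1).
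\end{enumerate}

Remark A.1 shows that the local minimizers considered in \cite{MDW} coincide with these.

For the rate, let $a_n$ be the largest slope of the penalty at a truly nonzero component. Precisely, $a_n$ is the supremum over $g\in\cN$ of $p'_{\lambda_{1j}}(|\bga_{j*}|)$ for $1\le j\le v$, and of $p'_{\lambda_{2j}}(|\gamma_{j1}|)$ for $v<j\le s$ with $g_j$ constant; it is $0$ if $s=0$. The definition in \cite{MDW} leaves the point of evaluation open and lists only the slopes of Step 1. We include those of Step 2 because that step also shrinks. As in \cite{MDW}, $a_n=0$ for large $n$ whenever $\lambda_{\max}\to0$.

\medskip
{\bf Theorem 2.} Assume (C1)--(C3), (C5), (C6) and $k_n\asymp n^{1/(2t+1)}$. For any positive tuning parameters,
\begin{equation}
\|\hat\alpha_j-\alpha_j\|^2=O_p(n^{-2t/(2t+1)}+a_n^2),\qquad j=0,\ldots,p .
\end{equation}

These are the two results of \cite{MDW}. We add a supplement, which their proofs do not use. If zero is the global mode of the smoothed error density, then the restriction to $\cN$ can be dropped. Kwon and Kim \cite{KK} proved a result of this type for strictly concave log-likelihoods.

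\medskip
{\bf Theorem 3.} In addition to the conditions of Theorem 1, assume that almost surely
\begin{equation}\label{mode}
E\{K_h(\epsilon)-K_h(\epsilon-z)\mid\bX,U\}\ge c\min(z^2,1)\qquad\text{for all }z\in\mathbb{R}.
\end{equation}
Then, with probability tending to one, the minimizers in Theorem 1 are the unique global minimizers of Steps 1 and 2.

\section{Conclusion}

Selection consistency for the mode VCM follows from a bound on the gradient of the loss at one point, bounds on its Hessian near that point, and two comparisons of criterion values. The proof of Theorem 1 uses only that the kernel has three bounded derivatives, and that the penalty is continuous, vanishes at zero, is at least $\lambda\min(x,\lambda)$, and is constant beyond a multiple of $\lambda$. Like the theorems of \cite{MDW}, ours concern minimizers of the criteria. They do not address the convergence of the EM algorithm or the data-driven choice of $h$, $k_n$ and the tuning parameters.

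\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Throughout, $n$ is large and the conditions of Theorem 2 hold. The choice of $k_n$ gives
\[
q^{-t}\asymp\sqrt{q/n}\asymp r_n,\qquad q^2/n\to0,\qquad qr_n\to0 .
\]

{\bf Lemma A.1.}
\begin{enumerate}[(1)]
\item There is $g^*\in\cG$ with $\|g^*-\alpha\|_\infty\le Cr_n$ and $g_j^*=\alpha_j$ for $j>v$. In particular, $g^*\in\cN$.
\item $\|g\|_\infty^2\le Cq\|g\|^2$ for all $g\in\cG$.
\end{enumerate}

\begin{proof}
If $f\in C^t[0,1]$, $t\le d+1$ and the knot spacings are at most $\Delta$, then some spline of degree $d$ is within $C_d\Delta^t\|f^{(t)}\|_\infty$ of $f$ in the supremum norm \cite[Chapter XII, Theorem (6)]{deBoor}. Since constants are splines, this gives (1). All norms on the polynomials of degree at most $d$ are equivalent, so by rescaling such a polynomial satisfies $\sup_If^2\le C|I|^{-1}\int_If^2$ on every interval $I$. Applying this on the knot intervals gives (2).
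\end{proof}

We regard $\cG$ as a Euclidean space with the $L_2$ inner product $\langle\cdot,\cdot\rangle$. Gradients and Hessians are taken in orthonormal coordinates, so they do not involve the basis $\bB$.

\medskip
{\bf Lemma A.2.} If $\rho$ is small enough, there are constants $m,M>0$ such that
\begin{enumerate}[(1)]
\item $\|\nabla L(g^*)\|=O_p(r_n)$;
\item with probability tending to one, $mI\preceq\nabla^2L(g)\preceq MI$ for all $g\in\cN$.
\end{enumerate}

\begin{proof}
Both parts use the fact that independent copies $W_i$ of a random vector $W$, or of a random matrix with the Frobenius norm, satisfy
\begin{equation}\label{var}
E\Big\|\frac1n\sum_{i=1}^nW_i-EW\Big\|^2\le\frac1nE\|W\|^2 .
\end{equation}
Define $Z_i\in\cG$ by $\langle Z_i,f\rangle=\bX_i^{\top}f(U_i)$ for all $f\in\cG$. Lemma A.1(2) gives $\|Z_i\|^2\le Cq|\bX_i|^2$. Note that all derivatives of $K_h$ are bounded.

(1) The gradient is the average of $W_i=K_h'(\epsilon_i+e_i)Z_i$, where $e_i=\bX_i^{\top}(\alpha-g^*)(U_i)$ satisfies $|e_i|\le Cr_n|\bX_i|$. For $\|f\|=1$, conditions (C5), (C3) and (C2) give
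\[
|\langle EW,f\rangle|=\big|E[\{K_h'(\epsilon+e)-K_h'(\epsilon)\}\bX^{\top}f(U)]\big|
\le Cr_nE\{|\bX|^2|f(U)|\}\le Cr_n .
\]
Since $E\|W\|^2/n\le Cq/n\le Cr_n^2$, the claim follows from (\ref{var}).

(2) We have $\nabla^2L(g)=-n^{-1}\sum_iK_h''\{Y_i-\bX_i^{\top}g(U_i)\}Z_iZ_i^{\top}$. For $g\in\cN$, the argument of $K_h''$ is within $\rho\sqrt{p+1}\,|\bX_i|$ of $\epsilon_i$. As $K_h''$ is bounded and Lipschitz, there is a constant $A$, depending only on $h$ and $p$, such that
\[
\frac1n\sum_{i=1}^nw_iZ_iZ_i^{\top}\preceq\nabla^2L(g)\preceq\frac An\sum_{i=1}^nZ_iZ_i^{\top},
\qquad w_i=-K_h''(\epsilon_i)-A\min(1,\rho|\bX_i|).
\]
The two outer matrices do not depend on $g$. Their weights are bounded and $E\|Z\|^4\le Cq^2$, so by (\ref{var}) each is within $O_p(q/\sqrt n)=o_p(1)$ of its mean in Frobenius norm, hence in operator norm. For the means, (C5) and (C3) give
\[
E\{w\langle Z,f\rangle^2\}\ge(c-C\rho)E|f(U)|^2,\qquad E\langle Z,f\rangle^2\le CE|f(U)|^2 .
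\]
By (C2), $E|f(U)|^2\asymp\|f\|^2$. It remains to take $\rho\le c/(2C)$.
\end{proof}

From now on we work on the event in Lemma A.2(2). We also take $\rho$ so small that $2\rho\le\inf_{y\in\mathbb{R}}\|\alpha_j-y\|$ for $1\le j\le v$, and $2\rho\le|\alpha_j|$ for $v<j\le s$. Then every $g\in\cN$ satisfies
\begin{equation}\label{signal}
b|\bga_{j*}|\ge\|g_j-\gamma_{j1}\|\ge\rho\quad(1\le j\le v),\qquad \inf_u|g_j(u)|\ge\rho\quad(v<j\le s).
\end{equation}
In particular $\hat J\subseteq\{v+1,\ldots,p\}$, so $g^*$ is feasible in both steps.

Write the criterion of either step as $L+P$. Call the $j$th term of $P$ \emph{null} if $j>v$ in Step 1, or if $j>s$ in Step 2, and \emph{active} otherwise. The null terms vanish at $g^*$. If $\lambda_{\max}\to0$, then by (\ref{signal}) the active terms take their maximal values at all feasible points of $\cN$, and $a_n=0$.

\bigskip
{\bf Proof of Theorem 2}

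Let $\hat g$ be a minimizer in either step. We compare it with $g^*$. By (\ref{scad}),
\[
\sup_yp_\lambda(y)-p_\lambda(x)\le\tfrac12(a+1)p_\lambda'(x)^2 .
\]
Indeed, the left side is at most $(a+1)\lambda^2/2$ for $x\le\lambda$, and equals $(a-1)p'_\lambda(x)^2/2$ for $x>\lambda$. Applying this to the active terms gives $P(g^*)-P(\hat g)\le Ca_n^2$. Strong convexity of $L$ on $\cN$ and minimality of $\hat g$ now yield
\[
\frac m2\|\hat g-g^*\|^2-\|\nabla L(g^*)\|\,\|\hat g-g^*\|\le L(\hat g)-L(g^*)\le P(g^*)-P(\hat g)\le Ca_n^2 .
\]
Hence every minimizer satisfies
\begin{equation}\label{rate}
\|\hat g-g^*\|\le C\{\|\nabla L(g^*)\|+a_n\}=O_p(r_n+a_n).
\end{equation}
Since $\|g^*-\alpha\|\le Cr_n$, the theorem follows. \hfill\qedsymbol

\bigskip
{\bf Proof of Theorem 1}

Here $a_n=0$. Put $\lambda=\lambda_{\min}$. We apply the following argument first to Step 1 and then, once $\hat J=\{v+1,\ldots,p\}$ is known, to Step 2.

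Let $\hat g$ be any minimizer. In Step 1, form $\tilde g$ by replacing $\hat g_j$ with its mean $\int_0^1\hat g_j$ for every $j>v$. In Step 2, form $\tilde g$ by replacing $\hat g_j$ with $0$ for every $j>s$. Each new component is still within $\rho$ of the constant $\alpha_j$, so $\tilde g$ is a feasible point of $\cN$.

In both cases $\tilde g$ is the orthogonal projection of $\hat g$ on a subspace containing $g^*$. Thus $\|\hat g-\tilde g\|$ and $\|\tilde g-g^*\|$ are at most $\|\hat g-g^*\|$. By (\ref{rate}) and Lemma A.2, uniformly over the minimizers,
\[
D:=\|\hat g-\tilde g\|=O_p(r_n),\qquad
\eta:=\|\nabla L(\tilde g)\|\le\|\nabla L(g^*)\|+M\|\tilde g-g^*\|=O_p(r_n).
\]

The projection removes the null terms of $P$ and leaves the active terms unchanged. Let $x_j$ be the arguments of the null terms at $\hat g$. Then $D\le b\sum_jx_j$, because $\|\hat g_j-\tilde g_j\|\le\|\hat g_j-\hat\gamma_{j1}\|\le bx_j$ in Step 1, and $\|\hat g_j-\tilde g_j\|=x_j$ in Step 2. Each null term is at least $\lambda\min(x_j,\lambda)$, so their sum is at least $\lambda\min(\sum_jx_j,\lambda)$. Using next the minimality of $\hat g$ and then the convexity of $L$, we get
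\begin{equation}\label{key}
\lambda\min(D/b,\lambda)\ \le\ P(\hat g)-P(\tilde g)\ \le\ L(\tilde g)-L(\hat g)\ \le\ \eta D .
\end{equation}
By (C4), with probability tending to one we have $D\le b\lambda$ and $\eta<\lambda/b$. Then (\ref{key}) forces $D=0$. Together with (\ref{signal}), this proves (1).

For (2), we have just shown that all minimizers lie in the convex set of feasible points of $\cN$ at which the null terms vanish. On this set $P$ is constant and $L$ is strictly convex. So the minimizer is unique and minimizes $L$ on this set. Finally, Lemma A.1 and (\ref{rate}) give $\|\hat g-\alpha\|_\infty=O_p(\sqrt q\,r_n)=o_p(1)$, so $\hat g$ is interior to $\cN$ with probability tending to one. \hfill\qedsymbol

\bigskip
{\bf Remark A.1.} The proof in \cite{MDW} considers a local minimizer $g$ whose coefficient vector is within $O_p(r_n)$ of that of $g^*$. Any such $g$ equals $\hat g$ with probability tending to one. Indeed, $g\in\cN$ by (C6) and Lemma A.1, and the arguments of its null terms are below $\lambda_{\min}$ by (C4). Therefore $P$ is affine on the segment from $g$ to $\hat g$. If $g\ne\hat g$, then $L+P$ is strictly convex on this segment and cannot have a local minimum at both ends.

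\bigskip
{\bf Proof of Theorem 3}

Again take Step 1 first, and then Step 2 with $\hat J=\{v+1,\ldots,p\}$. It suffices to show that, with probability tending to one, every feasible $g\in\cG$ with $(L+P)(g)\le(L+P)(g^*)$ lies in $\cN$. All bounds below are uniform over such $g$. Put
\[
R(f)=-EK_h\{Y-\bX^{\top}f(U)\},\qquad \delta(f)=\|\min(|f|,1)\| ,
\]
and note that $\delta$ satisfies the triangle inequality.

For a class of sets of VC dimension $V$, the expected supremum of the absolute difference between empirical and true probabilities is at most $C\sqrt{V/n}$ \cite[Theorem 8.3.23]{Ver}. Half-spaces in $\mathbb{R}^N$ have $V=N+1$. Now $K_h(z)=\int_0^{K_h(0)}I\{K_h(z)>y\}\,dy$, and each event $\{K_h(Y-\langle Z,f\rangle)>y\}$ is a difference of two nested half-spaces in $(Y,Z)\in\mathbb{R}^{1+(p+1)q}$. Hence $\sup_{\cG}|L-R|=O_p(r_n)$.

For $z\in\mathbb{R}^{p+1}$, put $z'=\tau z/\max(1,|z|)$, where $\tau\in(0,1)$ is a small constant. By (C3),
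\[
E[\min\{(\bX^{\top}z)^2,1\}\mid U]\ge E\{(\bX^{\top}z')^2-(\bX^{\top}z')^4\mid U\}\ge c\min(|z|^2,1).
\]
With (\ref{mode}) and (C2), this gives $R(g)-R(\alpha)\ge c\,\delta(g-\alpha)^2$. Also $R(g^*)-R(\alpha)\le Cr_n$, since $K_h$ is Lipschitz. Therefore
\begin{equation}\label{glob}
c\,\delta(g-\alpha)^2\le O_p(r_n)+P(g^*)-P(g).
\end{equation}

Since $P(g^*)\le C\lambda_{\max}^2\to0$, we first obtain $\delta(g-\alpha)=o_p(1)$. For $1\le j\le v$ the function $\alpha_j$ is continuous and nonconstant, so
\[
0<\inf_{y\in\mathbb{R}}\delta(\alpha_j-y)\le\delta(\alpha_j-\gamma_{j1})\le\delta(g-\alpha)+b|\bga_{j*}| .
\]
In Step 2 we have $\gamma_{j1}-\alpha_j=o_p(1)$ for $v<j\le s$. Thus, with probability tending to one, the arguments of the active terms are bounded away from zero. These terms are then maximal, so $P(g)\ge P(g^*)$. Now (\ref{glob}) and Lemma A.1(1) give $\delta(g-g^*)^2=O_p(r_n)$.

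Finally, the spline $(g_j-g_j^*)/\max(1,\|g_j-g_j^*\|_\infty)$ is bounded pointwise in absolute value by $\min(|g-g^*|,1)$. Applying Lemma A.1(2) to it gives
\[
\min(\|g_j-g_j^*\|_\infty^2,1)\le Cq\,\delta(g-g^*)^2=O_p(qr_n)=o_p(1),\qquad j=0,\ldots,p .
\]
Hence $g\in\cN$ with probability tending to one. \hfill\qedsymbol

\end{document}
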